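# Strong convergence of a self-adaptive method for the split feasibility problem with an unbounded operator and quasi-analytic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-adaptive methods for the split feasibility problem do not use the norm of the linear operator, but their convergence theory requires this norm to be finite. We introduce a self-adaptive viscosity method for a closed, densely defined operator. Consistency is replaced by the existence of a generalized least-squares solution. If the operator is unbounded, we assume that the data, including the two projections and the contraction, satisfy regularity estimates of Denjoy–Carleman type with a weight sequence $\{m_k\}$. When $\sum_k1/m_k=\infty$, the method converges strongly and the least-squares gap is $o((\sum_{k\le n}1/m_k)^{-2})$, although the method does not know $\{m_k\}$. The condition is exact. When the series converges, there is a uniquely solvable problem of the same class which no method built from the operator, its adjoint, the projections and the contraction can solve. The minimum norm solution is obtained as a special case.

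**MSC:** 47J25; 47J20; 65J10; 26E10

**Keywords:** split feasibility problem; self-adaptive method; unbounded operator; quasi-analytic class; minimum-norm

## 1 Introduction

The split feasibility problem (SFP) asks for a point of one convex set whose image under a linear operator lies in another. It goes back to Censor and Elfving [1] and serves as a model in image reconstruction and radiation therapy planning [2]. The standard solver is Byrne's CQ algorithm [3]. It is explicit: it applies the operator, its adjoint and two projections, and inverts nothing. Its step-size, however, depends on the operator norm.

López *et al.* [4] removed this dependence by using a step-size of Polyak's type [5], and obtained strong convergence by adding an anchor point. Yao, Postolache and Liou [6] combined the same step-size with Moudafi's viscosity method [7]. They proved strong convergence for a bounded operator, a consistent problem and a contraction constant below $\sqrt2/2$. Their result was refined in [8], and related methods with a general strongly monotone selection are studied in [9]. More recently, Shehu [10] and the preprint [11] have reconciled strong convergence with Nesterov's accelerated rate, using step-sizes limited by a known Lipschitz constant.

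When applied to the SFP, all these results need a bounded operator. This excludes differential operators and infinite matrices with growing entries. The closest work that we know for unbounded operators is that of Caruso and Michelangeli on unconstrained linear equations. They proved convergence of the conjugate gradient method for nonnegative self-adjoint operators under analyticity or quasi-analyticity assumptions on the data [12], and studied when a solution lies in the closure of the Krylov space [13]. Their convergence proof uses orthogonal polynomials, a structure which is lost when nonlinear projections enter the iteration.

In this paper we extend the conclusion of [6] to closed, densely defined operators, by means of a new explicit self-adaptive method. The method allows every contraction constant below one and needs only a generalized least-squares solution. For a bounded operator nothing else is assumed. For an unbounded operator, the data must belong to a quasi-analytic class in the sense of Definition 2.1, and the method adapts to this unknown class with the optimal order of convergence. We also show that every class which is not quasi-analytic contains a problem on which all explicit methods fail. Finally, we give a sufficient condition under which the recursion of [6] itself converges for an unbounded operator.

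## 2 Framework and preliminary results

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $A:\operatorname{dom}A\subset H_1\to H_2$ be a closed, densely defined linear operator. The SFP is to find

$$x^*\in C\cap\operatorname{dom}A\quad\text{with}\quad Ax^*\in Q.\tag{1}$$

Fix $x_0\in C$ and a $\delta$-contraction $\psi:C\to H_1$ with $\delta\in[0,1)$. Set

$$f(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax,$$

with $f=+\infty$ outside $\operatorname{dom}A$. For unbounded $A$, the symbol $\nabla f(x)$ just denotes the displayed vector whenever it is defined. The method of [6] is

$$x_{n+1}=P_C\Big[\alpha_n\psi(x_n)+(1-\alpha_n)\Big(x_n-\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n)\Big)\Big].\tag{2}$$

It is shown there to converge strongly if $A$ is bounded, (1) is consistent, $\delta<\sqrt2/2$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\inf_n\rho_n(2-\rho_n)>0$.

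An explicit method can be run only if its iterates stay in the relevant domains. We therefore assume the following throughout.

**(D)** There are linear subspaces $X\subset\operatorname{dom}A$ and $Y\subset\operatorname{dom}A^*$ such that $x_0\in X$, $AX\subset Y$, $A^*Y\subset X$, $P_CX\subset X$, $P_QY\subset Y$ and $\psi(C\cap X)\subset X$.

For bounded $A$, this holds with $X=H_1$ and $Y=H_2$.

The solution set of (1) need not be closed, as the case $C=H_1$, $Q=H_2$ shows. Let $\bar f\le f$ be the lower semicontinuous hull of $f$, which is convex and weakly lower semicontinuous. Put

$$f_*=\inf_C\bar f,\qquad\Gamma=\{x\in C:\bar f(x)=f_*\}.$$

We call the points of the closed convex set $\Gamma$ *generalized least-squares solutions*. If $\Gamma\ne\emptyset$, the contraction $P_\Gamma\psi$ has a unique fixed point $z$, characterized by

$$z\in\Gamma,\qquad\langle\psi(z)-z,x-z\rangle\le0\quad\text{for all }x\in\Gamma.\tag{3}$$

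**Lemma 2.1**

(i) *If $A$ or $Q$ is bounded, then $\bar f=f$. If in addition (1) is consistent, then $f_*=0$ and $\Gamma$ is the solution set of (1).*

(ii) *Let $v\in X$ and $l_v(x)=f(v)+\langle\nabla f(v),x-v\rangle$. Then $l_v\le\bar f$ on $H_1$, and $f(x)\le l_v(x)+\frac12\|A(x-v)\|^2$ for $x\in\operatorname{dom}A$.*

*Proof* (i) If $A$ is bounded, $f$ is continuous. Let $Q$ be bounded, $x_j\to x$ and $f(x_j)\le c<\infty$. Then $\{Ax_j\}$ is bounded. The graph of $A$ is weakly closed, so $x\in\operatorname{dom}A$ and $Ax_j\rightharpoonup Ax$. Hence $f(x)\le c$.

(ii) The function $\frac12\operatorname{dist}(\cdot,Q)^2$ is convex with gradient $I-P_Q$. Thus $l_v\le f$, and $l_v\le\bar f$ because $l_v$ is continuous. The second inequality follows by expanding the right side of $f(x)\le\frac12\|Ax-P_QAv\|^2$. $\square$

Our regularity condition is modelled on the Denjoy–Carleman classes [14] and on Nussbaum's quasi-analytic vectors [15]. A *weight sequence* is a nondecreasing unbounded sequence $\{m_k\}_{k\ge1}$ with $m_1\ge1$. We write

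$$M_0=1,\qquad M_k=m_1\cdots m_k,\qquad\sigma_n=\sum_{k=1}^n\frac1{m_k},$$

and call the sequence *quasi-analytic* if $\sigma_n\to\infty$.

**Definition 2.1** The data $(A,C,Q,\psi,x_0)$ are *of class* $\{m_k\}$ if there are self-adjoint operators $N_i\ge I$ in $H_i$, both denoted by $N$, and a constant $K\ge1$ with the following properties. Condition (D) holds for $X=\bigcap_k\operatorname{dom}N_1^k$ and $Y=\bigcap_k\operatorname{dom}N_2^k$, and for all $k\ge0$,

$$\begin{aligned}\|N^kx_0\|&\le KM_k,\\ \|N^kTx\|&\le K\big(\|N^kx\|+M_k(1+\|x\|)\big),&&T\in\{P_C,P_Q,\psi\},\\ \|N^kBx\|&\le K\big(\|N^{k+1}x\|+M_{k+1}\|x\|\big),&&B\in\{A,A^*\}.\end{aligned}\tag{4}$$

Here $x$ ranges over the elements of $X$ or $Y$ in the domain of the mapping concerned. A vector $a$ is called *regular* if $\|N^ka\|=O(M_k)$.

**Example 2.1** For any closed, densely defined $A$, take $N_1=(I+A^*A)^{1/2}$ and $N_2=(I+AA^*)^{1/2}$. The last line of (4) holds with $K=1$, by the polar decomposition. Let $x_0$ and $a$ be regular and let $\psi(x)=\delta x+a$. Let each of $C$ and $Q$ be the whole space, a regular point, a ball with regular centre, or a polyhedron with finitely many regular normals.

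Each $T$ in (4) then sends $x$ to $\lambda x+x'$, where $\lambda=\lambda(x)\in[0,1]$, $\|x'\|=O(1+\|x\|)$, and $x'$ lies in a fixed finite-dimensional space of regular vectors. So the data are of class $\{m_k\}$. For the gradient operator on $L^2(\mathbb R^d)$ we have $N_1=(I-\Delta)^{1/2}$, and the weights $m_k=ck$ correspond to analytic functions.

**Example 2.2** Let $\{L_i\}$ be a weight sequence such that $i^{-r}L_i$ is nonincreasing for some $r>0$. Let $A=(a_{ij})$ act on its maximal domain in $\ell^2$, where $a_{ij}=O(L_i)$ and $a_{ij}=0$ for $|i-j|>\beta$. Take $N=\operatorname{diag}(L_i)$ and $m_k=e^rL_k$. Then $L_k^k\le(k^k/k!)^rL_1\cdots L_k\le M_k$. Treating $j\ge k$ and $j<k$ separately gives

$$L_{j+\beta}^k\le e^{r\beta}(L_j^k+M_k),$$

which implies the last line of (4).

Let $C$ and $Q$ be products of closed intervals with $P_C0$ and $P_Q0$ regular, and choose $x_0$ and $\psi$ as in Example 2.1. Both projections satisfy $|(Px)_i|\le|x_i|+|(P0)_i|$, so the data are of class $\{m_k\}$. The class is quasi-analytic for $L_i=i\log(i+2)$, for instance.

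We shall use two known lemmas.

**Lemma 2.2** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\beta_n$, where $\gamma_n\in(0,1)$, $\sum_n\gamma_n=\infty$ and $\limsup_n\beta_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (Carleman's inequality [17]) *For positive numbers $c_1,\dots,c_n$, we have $\sum_{j=1}^n(c_1\cdots c_j)^{1/j}\le e\sum_{j=1}^nc_j$.*

## 3 Main results

Our algorithm inserts a viscosity step into the Auslender–Teboulle form [18] of Nesterov's method [19], with one weight serving for both viscosity and averaging. A doubling test with a tolerance was used by Nesterov [20], and bounds in terms of local curvature estimates appear in [21]. The new difficulty is that these estimates may tend to infinity. We must show that they grow slowly enough for the method not to stall.

**Algorithm 3.1** Choose $\ell_0>0$, and set $y_0=x_0$ and $s_0=4/\ell_0$. For $n=0,1,\dots$, proceed as follows.

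S1. Put $\alpha_n=4/(1+\ell_ns_n)$ and $\tau_n=1/(\alpha_n\ell_n^2)$, and compute

$$\begin{aligned}u_n&=\alpha_n\psi(x_n)+(1-\alpha_n)x_n,\\ v_n&=\alpha_nu_n+(1-\alpha_n)y_n,\\ w_n&=P_C\big(u_n-\tau_n\nabla f(v_n)\big).\end{aligned}$$

S2. (Accepted step.) If

$$2\|A(w_n-u_n)\|\le\ell_n\big(\|w_n-u_n\|+\alpha_n\big),\tag{5}$$

set $x_{n+1}=w_n$, $y_{n+1}=\alpha_nw_n+(1-\alpha_n)y_n$, $s_{n+1}=s_n+1/\ell_n$ and $\ell_{n+1}=\ell_n$.

S3. (Null step.) Otherwise, set $(x_{n+1},y_{n+1},s_{n+1})=(x_n,y_n,s_n)$ and $\ell_{n+1}=2\ell_n$.

By (D), the algorithm is well defined and $x_n,y_n\in C\cap X$. The sequence $\{\alpha_n\}$ is nonincreasing and lies in $(0,4/5]$. Each iteration needs two applications of $A$ and one each of $A^*$, $P_C$, $P_Q$ and $\psi$. None of $\|A\|$, $\delta$, $f_*$, $N$, $K$ and $\{m_k\}$ is used.

**Theorem 3.1** *Suppose that $\Gamma\ne\emptyset$ and that one of the following conditions holds:*

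(a) *$A$ is bounded;*

(b) *the data are of class $\{m_k\}$ and $\sum_k1/m_k=\infty$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to the solution $z$ of (3). Moreover, $f(y_n)-f_*=o(n^{-2})$ in case (a), and $f(y_n)-f_*=o(\sigma_n^{-2})$ in case (b).*

*Proof* Write $d_n=w_n-u_n$. In Steps 1 and 2 we prove that

$$s_n\to\infty\quad\Longrightarrow\quad x_n\to z,\quad y_n\to z,\quad f(y_n)-f_*=o(s_n^{-2}).\tag{6}$$

The remaining steps bound $s_n$ from below.

*Step 1: an energy inequality.* Put $p=\psi(z)-z$, $\kappa=(1-\delta)/2$, $F_n=f(y_n)-f_*\ge0$ and

$$E_n=\tfrac18s_n^2F_n+\|x_n-z\|^2.$$

A null step leaves $E_n$ unchanged. At an accepted step, $y_{n+1}-v_n=\alpha_nd_n$. Since $l_{v_n}$ is affine, $l_{v_n}(y_n)\le f(y_n)$ and $l_{v_n}(z)\le f_*$, Lemma 2.1(ii) gives

$$F_{n+1}\le(1-\alpha_n)F_n+\alpha_n\langle\nabla f(v_n),x_{n+1}-z\rangle+\tfrac12\alpha_n^2\|Ad_n\|^2.\tag{7}$$

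The variational inequality characterizing $P_C$ gives

$$2\tau_n\langle\nabla f(v_n),x_{n+1}-z\rangle\le\|u_n-z\|^2-\|x_{n+1}-z\|^2-\|d_n\|^2.$$

We have $s_{n+1}=4/(\alpha_n\ell_n)$ and $s_n=(1-\alpha_n/4)s_{n+1}$. Consequently,

$$\tfrac18s_{n+1}^2=2\tau_n/\alpha_n,\qquad(1-\alpha_n)s_{n+1}^2\le(1-\alpha_n/2)s_n^2.$$

Also, (5) implies $\|Ad_n\|^2/\ell_n^2\le(\|d_n\|^2+\alpha_n^2)/2$. Multiplying (7) by $s_{n+1}^2/8$ and using $\kappa\le1/2$, we obtain

$$E_{n+1}\le(1-\kappa\alpha_n)\tfrac18s_n^2F_n+\|u_n-z\|^2-\tfrac12\|d_n\|^2+\tfrac12\alpha_n^2.\tag{8}$$

Since $\psi$ is a $\delta$-contraction,

$$\|u_n-z-\alpha_np\|\le(1-\kappa\alpha_n)\|x_n-z\|.\tag{9}$$

By convexity of the square, $\|u_n-z\|^2\le(1-\kappa\alpha_n)\|x_n-z\|^2+\alpha_n\|p\|^2/\kappa$. Substitution in (8) and induction yield

$$E_n\le\max\Big\{E_0,\ \frac{\|p\|^2}{\kappa^2}+\frac1{2\kappa}\Big\}.\tag{10}$$

Thus $\{x_n\}$ is bounded. So is $\{y_n\}$, because $y_n$ is a convex combination of $x_0,\dots,x_n$.

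*Step 2: proof of (6).* Suppose that $s_n\to\infty$. There are then infinitely many accepted steps. In this step only, we delete the null steps and renumber. Then $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$ because $\prod_{i<n}(1-\alpha_i/4)=s_0/s_n\to0$.

By (10), $f(y_n)\to f_*$, so every weak cluster point of $\{y_n\}$ belongs to $\Gamma$. By (3), the numbers $\eta_n=\langle p,y_n-z\rangle$ satisfy $\limsup_n\eta_n\le0$.

From (9) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we get

$$\begin{aligned}\|u_n-z\|^2&\le(1-\kappa\alpha_n)\|x_n-z\|^2+2\alpha_n\langle p,u_n-z\rangle\\&\le(1-\kappa\alpha_n)\|x_n-z\|^2+2\alpha_n\langle p,x_{n+1}-z\rangle+2\alpha_n^2\|p\|^2+\tfrac12\|d_n\|^2.\end{aligned}$$

The definition of $y_{n+1}$ gives $\alpha_n\langle p,x_{n+1}-z\rangle=\eta_{n+1}-(1-\alpha_n)\eta_n$. Hence, by (8), the numbers $D_n=E_n-2\eta_n$ satisfy

$$D_{n+1}\le(1-\kappa\alpha_n)D_n+\alpha_n\Big[2(1-\kappa)\eta_n+\big(2\|p\|^2+\tfrac12\big)\alpha_n\Big].$$

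Taking positive parts and applying Lemma 2.2, we find $\limsup_nD_n\le0$. Since $0\le E_n=D_n+2\eta_n$, it follows that $E_n\to0$. Thus $x_n\to z$ and $s_n^2F_n\to0$. Finally, Lemma 2.2 applied to $\|y_{n+1}-z\|\le(1-\alpha_n)\|y_n-z\|+\alpha_n\|x_{n+1}-z\|$ gives $y_n\to z$. This proves (6).

*Step 3: the bounded case.* The sum of $1/\ell_i$ over all null steps is at most $2/\ell_0$. Therefore, in both cases of the theorem,

$$s_n\ge\sum_{i<n}\frac1{\ell_i}.\tag{11}$$

If $A$ is bounded, (5) holds whenever $\ell_n\ge2\|A\|$. So $\ell_n\le\max\{\ell_0,4\|A\|\}$, and case (a) follows from (6) and (11).

For case (b), it suffices to prove that data of class $\{m_k\}$ satisfy

$$s_n\ge c\,\sigma_n\quad(n\ge1),\tag{12}$$

where $c>0$ depends only on $K$, $\{m_k\}$ and $\ell_0$.

*Step 4: regularity of the iterates.* Put $[x]_k=\|N^kx\|+M_k(1+\|x\|)$. This function of $x$ is convex, and $[x+tx']_k\le[x]_k+|t|[x']_k$.

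For $\lambda\ge0$ we have $M_k\lambda\le\lambda^{k+1}+M_{k+1}$, as one sees by comparing $\lambda$ with $m_{k+1}$. By the spectral theorem, $M_k\|Nx\|\le\|N^{k+1}x\|+M_{k+1}\|x\|$. Combine this with (4), used for $k$ and for $0$. After enlarging $K$, we obtain

$$[x_0]_k\le KM_k,\quad[Tx]_k\le K[x]_k,\quad[Bx]_k\le K[x]_{k+1},\quad\|Ax\|\le K\|Nx\|,\tag{13}$$

with $T$ and $B$ as in (4).

Let $a_n(k)=[y_n]_k+\alpha_n[x_n]_k$. From (13) we get, in turn,

$$[u_n]_k\le K[x_n]_k,\qquad[v_n]_k\le Ka_n(k),\qquad[\nabla f(v_n)]_k\le2K^4a_n(k+2).$$

Since $\alpha_n\tau_n=\ell_n^{-2}$, it follows that

$$\alpha_n[w_n]_k\le K^2a_n(k)+2K^5\ell_n^{-2}a_n(k+2).$$

Put $R=7K^5$ and recall that $\alpha_{n+1}\le\alpha_n$. For both kinds of step,

$$\max\{a_{n+1}(k),\ \alpha_n[d_n]_k\}\le R\max\{a_n(k),\ \ell_n^{-2}a_n(k+2)\}.$$

Define

$$b_n(k)=\max_{0\le j\le n}\frac{M_{k+2j}}{(\ell_0\cdots\ell_{j-1})^2},$$

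where an empty product equals $1$. We have $a_0(k)\le Rb_0(k)$. Since $\{\ell_n\}$ is nondecreasing, $\max\{b_n(k),\ell_n^{-2}b_n(k+2)\}\le b_{n+1}(k)$. By induction, for all $n,k\ge0$,

$$a_n(k)\le R^{n+1}b_n(k),\qquad\alpha_n\|N^kd_n\|\le R^{n+2}b_{n+1}(k).\tag{14}$$

Now let $n$ be a null step. The failure of (5), together with (13), gives $\|Nd_n\|>\frac{\ell_n}{2K}(\|d_n\|+\alpha_n)$. Hölder's inequality for the spectral measure gives $\|Nd_n\|^k\le\|N^kd_n\|\,\|d_n\|^{k-1}$ for $k\ge1$. Hence

$$\|N^kd_n\|\ge\alpha_n\Big(\frac{\ell_n}{2K}\Big)^k.$$

From $\ell_n\le2^n\ell_0$ and $s_n\le(n+4)/\ell_0$ we get $1/\alpha_n\le4^{n+1}$. With $R_1=16R^2$, (14) therefore shows that

$$\Big(\frac{\ell_n}{2K}\Big)^k\le R_1^{n+1}b_{n+1}(k)\quad\text{for every null step }n\text{ and every }k\ge1.\tag{15}$$

*Step 5: comparison of $\{\ell_n\}$ with $\{m_k\}$.* We use the associated functions of the two sequences, a classical device in the theory of quasi-analytic classes. Let $h=4K$, and for $t>0$ define

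$$\begin{aligned}\Omega(t)&=\sum_{k\ge1}\log^+\frac t{hm_k},&\mu(t)&=\#\{k\ge1:hm_k\le t\},\\ \Phi(t)&=\sum_{i\ge0}\log^+\frac t{\ell_i},&\nu(t)&=\#\{i\ge0:\ell_i\le t\}.\end{aligned}$$

Fix an integer $q\ge\max\{4,2\log R_1\}$. Fix also $n\ge1$, and put $t_*=\ell_{n-1}/e$. We claim that, for $\ell_0\le t<t_*$,

$$\mu(t)\ge4\nu(t)\quad\Longrightarrow\quad\Omega(t)\le q\,\Phi(et).\tag{16}$$

Write $\mu=\mu(t)$ and $\nu=\nu(t)$, so that $1\le\nu<\infty$. Since $\ell_{\nu-1}\le t<\ell_\nu$, the index $\nu-1$ is a null step and $\ell_{\nu-1}>t/2$. Apply (15) to this step with $k=\mu-2\nu\ge\mu/2$. There is $j\in\{0,\dots,\nu\}$ such that

$$\frac{(t/h)^{k+2j}}{M_{k+2j}}\le R_1^\nu\prod_{i<j}\Big(\frac t{h\ell_i}\Big)^2\le R_1^\nu e^{2\Phi(t)}.$$

The number $\Omega(t)$ is a sum of $\mu$ nonnegative, nonincreasing terms, and the logarithm of the left side is the sum of the first $k+2j$ of them. As $\mu/2\le k+2j\le\mu$, this logarithm is at least $\Omega(t)/2$. Hence

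$$\Omega(t)\le2\nu\log R_1+4\Phi(t)\le q\big(\nu+\Phi(t)\big)\le q\,\Phi(et),$$

which proves (16).

The function $G(t)=\Omega(t)-q\Phi(et)$ is continuous and piecewise smooth on $(0,t_*]$. For $t<t_*$, its right derivative is $(\mu(t)-q\nu(et))/t$. By (16), this derivative is negative whenever $\ell_0\le t<t_*$ and $G(t)>0$. For $t\le\ell_0$ we have $G(t)\le\Omega(\ell_0)$. It follows that $G(t_*)\le\Omega(\ell_0)$.

On the other hand,

$$\Omega(t_*)\ge qn\log\frac{\ell_{n-1}}{ehm_{qn}},\qquad\Phi(et_*)=\sum_{i<n}\log\frac{\ell_{n-1}}{\ell_i}.$$

When these are inserted in $G(t_*)\le\Omega(\ell_0)$, the terms $qn\log\ell_{n-1}$ cancel. With $c_1=he^{1+\Omega(\ell_0)}$, we get

$$(\ell_0\cdots\ell_{n-1})^{1/n}\le c_1m_{qn}\quad\text{for every }n\ge1.$$

Lemma 2.3 and (11) now give $\sum_{j=1}^n1/m_{qj}\le ec_1s_n$. Since $\{m_k\}$ is nondecreasing, $m_1\ge1$ and $s_n\ge4/\ell_0$,

$$\sigma_n\le q+q\sum_{j=1}^n\frac1{m_{qj}}\le q\Big(\frac{\ell_0}4+ec_1\Big)s_n.$$

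This is (12), and case (b) follows from (6). $\square$

We next show that condition (b) and the order of convergence are sharp. Call a vector *attainable* if it can be obtained from $x_0$ and the zero vectors by finitely many linear combinations and applications of $A$, $A^*$, $P_C$, $P_Q$ and $\psi$. The coefficients may be chosen by any rule. A method is *explicit* if its iterates are attainable. This covers (2), Algorithm 3.1, and their inertial and line-search variants.

The construction below adapts the Jacobi matrices of indeterminate moment problems [22]; compare [13]. Its finite version follows the usual pattern of lower bounds for Krylov methods [23].

**Theorem 3.2** *Let $\{m_k\}$ be a weight sequence. Consider problems with $C=H_1$, $Q=\{b\}$, $\psi=0$ and $x_0=0$.*

(a) *If $\sum_k1/m_k<\infty$, there is such a problem of class $\{m_k\}$, with a unique solution $z$ of (1), for which the attainable vectors of $H_1$ lie in a closed subspace at distance $1$ from $z$. Moreover, $f$ has a positive lower bound on these vectors. Thus no explicit method converges to $z$, even weakly.*

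(b) *For every $n\ge1$ there is such a problem of class $\{m_k\}$, with $K$ independent of $n$ and with a unique solution of (1), of norm $1$, for which $f(x)\ge1/(32\sigma_{n+1}^2)$ whenever $x$ is attainable with at most $n$ applications of $A^*$.*

*Proof* In this proof, $x(i)$ denotes the $i$th coordinate of a sequence, $i\ge0$. Put $L_i=m_{i+1}/4$ and $\xi(i)=L_i^{-1/2}$. Define a lower bidiagonal matrix $J$ by

$$(Jx)(i)=L_i\,x(i)-\sqrt{L_iL_{i-1}}\,x(i-1),$$

where the second term is omitted for $i=0$. Then $J$ is injective and $J\xi=b:=(\sqrt{L_0},0,0,\dots)$. By telescoping,

$$\sum_{i=0}^n\xi(i)(Jx)(i)=\sqrt{L_n}\,x(n).\tag{17}$$

(a) Here $\xi\in\ell^2$. Let $H_1=\ell^2\oplus\mathbb R$ and $H_2=\ell^2$, and define

$$\operatorname{dom}A=\{(x,t):x\in\ell^2,\ Jx\in\ell^2,\ t=\langle Jx,\xi\rangle\},\qquad A(x,t)=Jx.$$

Passing to the limit coordinatewise shows that $A$ is closed. Let $c_{00}$ be the space of finitely supported sequences. By (17), $\operatorname{dom}A$ contains $c_{00}\times\{0\}$. It also contains $z=(\xi,1)$, so it is dense. The point $z$ is the only solution of (1).

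For $y\in c_{00}$ we have $y\in\operatorname{dom}A^*$ and $A^*y=(J^{\mathsf T}y,0)$. Hence every attainable vector of $H_1$ lies in $c_{00}\times\{0\}$, whose closure is at distance $1$ from $z$. For such a vector, (17) gives $\langle A(x,0)-b,\xi\rangle=-1$. Thus $f(x,0)\ge1/(2\|\xi\|^2)$.

It remains to check that $b$ is regular for the operator $N$ of Example 2.1. Let $b_0=b$, $b_1=A^*b$, $b_2=AA^*b$, and so on. The passage from $b_{j-1}$ to $b_j$ involves only rows of $J$ with index at most $j-1$. Therefore $\|b_j\|\le2L_{j-1}\|b_{j-1}\|=\frac12m_j\|b_{j-1}\|$. Since $\{m_k\}$ is nondecreasing,

$$\|N^kb\|^2=\sum_{j=0}^k\binom kj\|b_j\|^2\le\|b\|^2\sum_{j=0}^k\binom kj\frac{M_j^2}{4^j}\le\|b\|^2\prod_{i=1}^k\Big(1+\frac{m_i^2}4\Big).\tag{18}$$

The last product is $O(M_k^2)$, because $m_i\to\infty$.

(b) Restrict $J$, $\xi$ and $b$ to the coordinates $0,\dots,n$. Let $A=J$ on $\mathbb R^{n+1}$, and replace $b$ by $b/\|\xi\|$. The solution is $\xi/\|\xi\|$, and $\|\xi\|^2=4\sigma_{n+1}$. Now $\|b\|\le L_0$ and (18) still holds, so $K$ can be chosen independently of $n$.

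By induction, vectors attainable with at most $j$ applications of $A^*$ are supported in $\{0,\dots,j-1\}$ in $H_1$, and in $\{0,\dots,j\}$ in $H_2$. So $x(n)=0$, and (17) gives $\langle Ax-b,\xi\rangle=-1/\|\xi\|$. Hence $\|Ax-b\|\ge\|\xi\|^{-2}$, which is the assertion. $\square$

**Remark 3.1** By Theorems 3.1 and 3.2(a), Algorithm 3.1 converges strongly to $z$ for all data of class $\{m_k\}$ with $\Gamma\ne\emptyset$ *if and only if* $\sum_k1/m_k=\infty$. Furthermore, (10) and (12) give $f(y_n)-f_*=O(\sigma_n^{-2})$, with a constant depending only on $K$, $\{m_k\}$, $\ell_0$, $\delta$ and a bound for $\|z\|$. By Theorem 3.2(b), no explicit method using one application of $A^*$ per iteration has a uniform bound of smaller order.

The choice $\psi=0$ in Theorem 3.1 selects $z=P_\Gamma0$.

**Algorithm 3.2** Run Algorithm 3.1 with $u_n=(1-\alpha_n)x_n$.

**Theorem 3.3** *Under the assumptions of Theorem 3.1 with $\psi=0$, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.2 converge strongly to the minimum norm element of $\Gamma$. If (1) is consistent and $A$ or $Q$ is bounded, this is the minimum norm solution of (1).*

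We close with the recursion (2) itself. We do not stop it when $\nabla f(x_n)=0$, and we read quotients with a zero denominator as zero. For bounded $A$, condition (19) below is automatic, since $\|\nabla f\|^2\le2\|A\|^2f$. The proposition thus contains the convergence theorem of [6], whose basic estimate we follow.

**Proposition 3.1** *Suppose that $\Gamma\neq\emptyset$ and $f_*=0$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\gamma:=\inf_n\rho_n(4-\rho_n)>0$. If the sequence generated by (2) satisfies*

$$\alpha_n\|\nabla f(x_n)\|^2/f(x_n)\to0,\tag{19}$$

*then it converges strongly to the solution $z$ of (3).*

*Proof* Let $r_n=(I-P_Q)Ax_n$. For $x\in\operatorname{dom}A$, the projection inequality for $P_Q$ gives

$$\langle\nabla f(x_n),x_n-x\rangle\ge\|r_n\|^2-\|r_n\|\sqrt{2f(x)}.$$

Since $\bar f(z)=0$, we may let $x\to z$ with $f(x)\to0$. Thus $\langle\nabla f(x_n),x_n-z\rangle\ge2f(x_n)$. In particular, $\nabla f(x_n)=0$ only if $f(x_n)=0$.

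Let $\zeta_n=f(x_n)/\|\nabla f(x_n)\|$, let $w_n$ be the vector multiplied by $1-\alpha_n$ in (2), and let $p=\psi(z)-z$. Then $\|w_n-z\|^2\le\|x_n-z\|^2-\gamma\zeta_n^2$. It follows that $\|x_{n+1}-z\|\le(1-(1-\delta)\alpha_n)\|x_n-z\|+\alpha_n\|p\|$, so $\{x_n\}$ is bounded. Firm nonexpansivity of $P_C$ gives

$$\|x_{n+1}-z\|^2\le\big(\alpha_n\delta\|x_n-z\|+(1-\alpha_n)\|w_n-z\|\big)\|x_{n+1}-z\|+\alpha_n\langle p,x_{n+1}-z\rangle.$$

By Young's inequality and convexity of the square,

$$\|x_{n+1}-z\|^2\le\big(1-(1-\delta^2)\alpha_n\big)\|x_n-z\|^2+\alpha_n\beta_n,$$

where $\beta_n=2\langle p,x_{n+1}-z\rangle-(1-\alpha_n)\gamma\zeta_n^2/\alpha_n$.

Along any subsequence on which $\beta_n\ge0$, we have $\zeta_n^2=O(\alpha_n)$. On it, $\|x_{n+1}-x_n\|\le\alpha_n\|\psi(x_n)-x_n\|+4\zeta_n\to0$, and (19) gives $f(x_n)=\zeta_n^2\|\nabla f(x_n)\|^2/f(x_n)\to0$. The weak cluster points of $x_{n+1}$ along this subsequence therefore lie in $\Gamma$. By (3), $\limsup_n\beta_n\le0$, and Lemma 2.2 applies. $\square$

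In Example 2.2, suppose that $x_0$, $\psi(0)$, $P_C0$ and $P_Q0$ are finitely supported. The supports of the iterates then grow at most linearly, so (19) holds if $\alpha_nL_n^2\to0$. Admissible weights with this property exist only if $\sum_nL_n^{-2}=\infty$. Theorem 3.1 needs just $\sum_nL_n^{-1}=\infty$, and no knowledge of $L_n$.

## 4 Concluding remarks

Strong convergence of a self-adaptive method for the SFP requires neither a bounded operator nor a consistent problem. When a generalized least-squares solution exists, boundedness can be replaced by quasi-analyticity of the data. Among the classes of Definition 2.1, this is the exact limit for explicit methods.

The definition requires the projections to preserve regularity. It covers coordinatewise constraints for band matrices, but in general not pointwise constraints for differential operators. The negative result does not concern methods that use additional operations, such as resolvents or preconditioners. We do not know whether the unmodified recursion (2), with suitable parameters, converges for all consistent problems with quasi-analytic data.

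## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221-239 (1994)
2. Censor, Y, Bortfeld, T, Martin, B, Trofimov, A: A unified approach for inversion problems in intensity-modulated radiation therapy. *Phys. Med. Biol.* **51**, 2353-2365 (2006)
3. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18**, 441-453 (2002)
4. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **28**, Article ID 085004 (2012)
5. Polyak, BT: Minimization of unsmooth functionals. *U.S.S.R. Comput. Math. Math. Phys.* **9**(3), 14-29 (1969)
6. Yao, Y, Postolache, M, Liou, YC: Strong convergence of a self-adaptive method for the split feasibility problem. *Fixed Point Theory Appl.* **2013**, 201 (2013)
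7. Moudafi, A: Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241**, 46-55 (2000)
8. Zhou, H, Wang, P: Some remarks on the paper "Strong convergence of a self-adaptive method for the split feasibility problem". *Numer. Algorithms* (2015). doi:10.1007/s11075-014-9949-2
9. Cegielski, A, Gibali, A, Reich, S, Zalas, R: Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem. arXiv:1908.07398 (2019)
10. Shehu, Y: Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
11. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. Preprint, arXiv:2612.10930 (2026)
12. Caruso, NA, Michelangeli, A: Convergence of the conjugate gradient method with unbounded operators. *Oper. Matrices* **16**, 35-68 (2022)
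13. Caruso, NA, Michelangeli, A: Krylov solvability of unbounded inverse linear problems. *Integral Equ. Oper. Theory* **93**, 1 (2021)
14. Carleman, T: *Les fonctions quasi analytiques*. Gauthier-Villars, Paris (1926)
15. Nussbaum, AE: Quasi-analytic vectors. *Ark. Mat.* **6**, 179-191 (1965)
16. Xu, HK: Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66**, 240-256 (2002)
17. Hardy, GH, Littlewood, JE, Pólya, G: *Inequalities*, 2nd edn. Cambridge University Press, Cambridge (1952)
18. Auslender, A, Teboulle, M: Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16**, 697-725 (2006)
19. Nesterov, Y: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Sov. Math. Dokl.* **27**, 372-376 (1983)
20. Nesterov, Y: Universal gradient methods for convex optimization problems. *Math. Program.* **152**, 381-404 (2015)
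21. Scheinberg, K, Goldfarb, D, Bai, X: Fast first-order methods for composite convex optimization with backtracking. *Found. Comput. Math.* **14**, 389-417 (2014)
22. Akhiezer, NI: *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, Edinburgh (1965)
23. Nemirovsky, AS: Information-based complexity of linear operator equations. *J. Complex.* **8**, 153-175 (1992)
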